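# Sample-optimal classical shadows with nearly optimal quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical shadows task when copies of the unknown state arrive one at a time and only $q$ qubits can be kept between arrivals. The goal is to estimate $\mathrm{Tr}(O\rho)$ to error $\epsilon$ for an observable revealed later, with $\|O\|=1$ and $\mathrm{Tr}(O^2)\le B$. Grier, Pashayan, and Schaeffer proved that pure states take $\tilde\Theta(\sqrt B/\epsilon+1/\epsilon^2)$ copies, and later work extended their upper bound to $O(\sqrt{rB}/\epsilon+1/\epsilon^2)$ for states of rank $r$. These protocols measure $\Omega(\sqrt B)$ copies jointly, which can be exponential in the number of qubits of $\rho$. We attain the same sample complexity with $\tilde O(r^2/\epsilon)$ qubits of memory. Conversely, when $B$ and the dimension are polynomially large, we show that $q\le r^2$ qubits force $\Omega\big((\sqrt{rB}/\epsilon)(r^2/q)^{1/6}\big)$ copies, even for adaptive protocols. At fixed accuracy and in such dimensions, sample optimality therefore takes $\tilde\Theta(\min\{r^2,B^{2/3}\})$ qubits of memory, for every rank.

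## 1 Introduction

How large a quantum computer does it take to measure a state using as few copies as possible? Joint measurements often save samples, but copies that are to be measured together must first be stored together. We ask how much of this storage is needed for classical shadows.

In the setting of Huang, Kueng, and Preskill [1], the state is measured before the observable is known. Their single-copy protocol uses $O(B/\epsilon^2)$ copies for observables with $\mathrm{Tr}(O^2)\le B$. Grier, Pashayan, and Schaeffer [2] showed that joint measurements reduce this to $O(\sqrt B/\epsilon+1/\epsilon^2)$ for pure states. They also showed that this is optimal up to a logarithm when $B\le\epsilon d$, where $d$ is the dimension.

Their theorem has since been sharpened and extended to mixed states [3–6]. Write $\ell=\ln(2/\delta)$, where $\delta$ is the failure probability. For states of rank at most $r$, the concentration bound of Pelecanos, Spilecki, Tang, and Wright [6] shows that
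$$
O\left(\frac{\sqrt{rB\ell}}{\epsilon}+\frac{\ell}{\epsilon^2}\right) \tag{1}
$$
copies suffice. At constant $\delta$, $O(B^{2/3}\epsilon^{-4/3}+\epsilon^{-2})$ copies suffice regardless of rank [4]. For $\epsilon$ below an absolute constant, Svetlichnyy [7] proved the lower bound
$$
\Omega\left(\min\left\{\frac{\sqrt{rB\ell}}{\epsilon},\frac{(B\ell)^{2/3}}{\epsilon^{4/3}}\right\}+\frac{\ell}{\epsilon^2}\right). \tag{2}
$$

These results leave the size of the measurement unrestricted. For an $n$-qubit state and $B=2^{\Omega(n)}$, the protocols achieving (1) act on exponentially many copies at once. We show that $\mathrm{poly}(n)$ qubits of memory suffice whenever $r$, $1/\epsilon$ and $\ell$ are polynomial in $n$. The memory grows quadratically with the rank, and we prove that this growth is necessary.

Two kinds of memory restriction have been studied for related problems. Chen, Cotler, Huang, and Li [8] and Chen, Gong, and Ye [9] allow persistent memory, and their lower bounds concern memories smaller than one copy. Chen, Li, and Liu [10] and Nayak and Zhou [11] study tomography from bounded batches, with no quantum information carried between batches. Our memory is persistent and can hold many copies. The upper bound uses both features, and the lower bound allows both.

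### 1.1 The classical shadows task with bounded memory

Throughout, $d\ge2$, $1\le r,B\le d$, $0<\epsilon\le1/4$, $0<\delta\le1/3$ and $q\ge1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Following [2], let
$$
\mathrm{Obs}(B)=\{O\in\mathbb C^{d\times d}: O=O^\dagger,\ \|O\|=1,\ \mathrm{Tr}(O^2)\le B\}.
$$

**Definition (Streaming measurement).** A streaming measurement with $q$ qubits of memory keeps a $q$-qubit register and a classical transcript. When a copy of $\rho$ arrives, it applies a quantum instrument that maps the register and the copy back to the register, and it appends the outcome to the transcript. The instrument has countably many outcomes and may depend arbitrarily on the transcript so far. The final transcript $\tau$ is the classical shadow.

**Definition (Sample complexity).** Let $\mathsf{Shadows}_{r,q}(B,\epsilon,\delta)$ be the least number of copies for which there are such a measurement and a randomized estimator $E(O,\tau)$ satisfying
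$$
\Pr\big[|E(O,\tau)-\mathrm{Tr}(O\rho)|<\epsilon\big]\ge1-\delta
$$
for all $\rho$ of rank at most $r$ and all $O\in\mathrm{Obs}(B)$.

The main theorem of [2] concerns $r=1$ and unlimited $q$.

### 1.2 Summary of results

Our main result identifies the memory needed for sample optimality, up to logarithms. Put $r_*=\min\{r,B^{1/3}\}$. By the results above, $\Theta(\sqrt{r_*B})$ copies are optimal at fixed small $\epsilon$ when memory is unlimited.

**Theorem 1.** Fix $\epsilon$ and let $\delta=1/3$. The following hold, with constants depending only on $\epsilon$.

1. There is a protocol using $O(\sqrt{r_*B})$ copies and $O(r_*^2\log^4(2B)\log d)$ qubits of memory.
2. If $d\ge B^7$ and $A\ge1$, every protocol using at most $A\sqrt{r_*B}$ copies needs $\Omega(r_*^2/A^6)$ qubits of memory.

Thus low-rank states allow an exponential saving in memory. For unrestricted mixed states, storing all $\Theta(B^{2/3})$ copies is optimal up to a factor $\log d$.

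Theorem 1 follows from two results that track the accuracy. Theorem 3, in Section 3, attains (1) for all parameters with $\tilde O((r^2+\ell)/\epsilon)$ qubits. Theorem 7, in Section 4, multiplies the lower bound $\sqrt{rB}/\epsilon$ by $(r^2/q)^{1/6}$. When $\epsilon$ is not fixed, a factor $1/\epsilon$ separates the two memory bounds.

## 2 Preliminaries

Entropies are measured in nats, $D(\cdot\|\cdot)$ is relative entropy, and $C$ is an absolute constant that may change between occurrences. Standard complex Gaussian variables have $\mathbb E|g|^2=1$.

We identify a matrix $X\in\mathbb C^{d\times r}$ with a vector $|X\rangle\in\mathbb C^d\otimes\mathbb C^r$. It *purifies* $\rho$ if $XX^\dagger=\rho$. Any two purifications differ by right multiplication by an $r\times r$ unitary. We use two known algorithms.

**Fact 1 (Random purification [12]; see [5, Theorem 1.1]).** For all $d,r,k$, there is a channel that maps $\rho^{\otimes k}$ to $\mathbb E_U|XU\rangle\langle XU|^{\otimes k}$ whenever $X\in\mathbb C^{d\times r}$ purifies $\rho$. Here $U\in\mathrm U(r)$ is Haar random.

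**Fact 2 (Tomography [5, Theorem 1.3]).** From $O((k^2+\ln(1/\beta))/\gamma)$ copies of a $k$-dimensional state, one can output a state whose squared fidelity with it is at least $1-\gamma$, with probability at least $1-\beta$.

The lower bound uses Schur–Weyl duality. For a partition $\lambda$ of $n$, let $\Pi_\lambda$ be its isotypic projector on $(\mathbb C^d)^{\otimes n}$. These projectors commute with $g^{\otimes n}$ for every matrix $g$. We write $\lambda_1$ for the length of the first row and $\lambda_1'$ for the number of rows. For a matrix $A$, let $A^{[n]}$ be the sum of the $n$ operators that apply $A$ to one tensor factor.

**Fact 3 (see [13, 14]).**

1. For every unit vector $u$, $(|u\rangle\langle u|)^{[n]}\preceq\sum_\lambda\lambda_1\Pi_\lambda$.
2. If $P$ is a Haar random projector of rank $r$, then $\mathbb EP^{\otimes n}=\sum_\nu c_\nu\Pi_\nu$, where
$$
c_\nu=\frac{\mathrm{Tr}(\Pi_\nu P^{\otimes n})}{\mathrm{Tr}\,\Pi_\nu}=\prod_{(i,j)\in\nu}\frac{r+j-i}{d+j-i}.
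$$
In particular, $c_\nu\ge d^{-n}$ if $\nu_1'\le r$, and $c_\nu=0$ otherwise.
3. If $\Pi_\nu(\Pi_\lambda\otimes\Pi_\lambda)\ne0$, then $2\lambda=(2\lambda_1,2\lambda_2,\dots)$ dominates $\nu$. That is, $2\lambda$ is reached from $\nu$, through partitions, by moving one box at a time to a higher row.
4. The distribution $\mathrm{Tr}(\Pi_\lambda\sigma^{\otimes n})$ is that of the RSK shape of a word whose $n$ letters are drawn independently from the spectrum of $\sigma$. There, $\lambda_1$ and $\lambda_1'$ are the lengths of the longest weakly increasing and strictly decreasing subsequences.

The next estimate is standard, and we include its short proof.

**Lemma 2.** If $\lambda$ has distribution $\mathrm{Tr}(\Pi_\lambda\sigma^{\otimes n})$, then $\mathbb E[\lambda_1+\lambda_1']\le C(\sqrt n+n\|\sigma\|)$.

*Proof.* A fixed subsequence of length $k$ is strictly decreasing with probability at most $1/k!$. It is weakly increasing with probability
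$$
\frac1{k!}\sum_{\pi\in S_k}\ \prod_{\text{cycles }c\text{ of }\pi}\mathrm{Tr}\,\sigma^{|c|}\le\frac1{k!}\prod_{j=0}^{k-1}(1+j\|\sigma\|).
$$
By a union bound, $\Pr[\lambda_1\ge k]$ and $\Pr[\lambda_1'\ge k]$ are both at most $\big(e^2n(1+k\|\sigma\|)/k^2\big)^k$. This is at most $2^{-k}$ once $k\ge6\sqrt n+30n\|\sigma\|$. Sum over $k$. ∎

Our last tool follows from the logarithmic Sobolev inequality on $\mathrm U(d)$ [15, Chapter 5] and the criterion of Bobkov and Götze [16].

**Fact 4 (Transport inequality).** A random unitary $V\in\mathrm U(d)$ with law $\nu$ can be coupled to a Haar random $V'$ so that $\mathbb E\|V-V'\|_F\le C\sqrt{D(\nu\|\mathrm{Haar})/d}$.

## 3 Streaming Upper Bound

This section proves the following theorem.

**Theorem 3.** For all $r,B,\epsilon,\delta$, we have $\mathsf{Shadows}_{r,q}(B,\epsilon,\delta)\le s$ for some
$$
s=O\left(\frac{\sqrt{rB\ell}}{\epsilon}+\frac{\ell}{\epsilon^2}\right),\qquad
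q=O\left(\frac{r^2+\log(s/\delta)}{\epsilon}\,\log^3s\,\log d\right).
$$

The plan is to estimate a purification of $\rho$ as a vector. Add a basis state $|\bot\rangle$ to $\mathbb C^{dr}$, and call
$$
\frac{|\bot\rangle+|X\rangle}{\sqrt2}
$$
an *$X$-slot*. Measuring an $X$-slot gives an unbiased estimate of $X$, and such estimates can be averaged.

A small batch of copies of $\rho$ can be turned into slots. However, each batch comes with its own random purification, so the average over batches would tend to zero. We therefore sacrifice some slots to align each batch with an earlier one. Arranging the batches in a binary tree keeps both the accumulated error and the number of stored batches small.

The parameters are as follows.

- $N_0$ is an even integer, equal up to rounding to a large constant times $\sqrt{rB\ell}/\epsilon+\ell/\epsilon^2$, and $h=\lceil\log_2N_0\rceil$.
- $w_0$ is the number given by Lemma 5 below for $\gamma=\epsilon/(2h^2)$ and $\beta=\delta/(2N_0)$.
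- $w=\min\{w_0,N_0\}$ and $m=\lceil N_0/w\rceil$. A *packet* is a group of $w$ slots.

**Algorithm 1 (Measurement).** Fix a rooted binary tree with $m$ vertices and depth at most $h$. Visit its vertices in depth-first preorder, and do the following at each vertex $v$.

1. Read $4w$ copies of $\rho$ and convert them into four packets, using Lemma 4.
2. If $v$ is not the root, apply Lemma 5 to the packet left for $v$ by its parent and one new packet. This gives a unitary $W$. Apply $|X\rangle\mapsto|XW\rangle$, $|\bot\rangle\mapsto|\bot\rangle$ to each slot of the other three new packets.
3. Store one packet for each child of $v$.
4. Measure each slot of one further packet as in Lemma 6, and record the outcomes. Discard any unused new packets.

**Algorithm 2 (Estimation).** Let $Z_1$ be twice the average of the outcomes in the first halves of all measured packets. Define $Z_2$ in the same way from the second halves. Both are $d\times r$ matrices. Given $O$, return $\mathrm{Re}\,\mathrm{Tr}(Z_1^\dagger OZ_2)$.

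### 3.1 Analysis

We begin with the production of slots. Turning copies of a pure state into superpositions with a shared random phase is a known device [17, 18]. We apply it after random purification.

**Lemma 4 (Making slots).** There is a channel that maps $\rho^{\otimes k}$ to a mixture, over purifications $X$ of $\rho$, of products of $k$ $X$-slots.

*Proof.* By Fact 1 we may start from $|X\rangle^{\otimes k}$. Prepare $k$ output registers in $|\bot\rangle$, and a uniform superposition over subsets $S\subseteq[k]$. Controlled on $S$, swap the first $|S|$ inputs with the outputs indexed by $S$. Then erase $S$, which can be computed from the positions of $|\bot\rangle$ among the outputs.

The inputs are now in $|\bot\rangle^{\otimes|S|}|X\rangle^{\otimes(k-|S|)}$. Discarding them removes exactly the coherence between different values of $|S|$. The result is the average, over uniform $\phi$, of the product of $k$ $(e^{i\phi}X)$-slots. ∎

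Next we align two batches. Their relative unitary can be read from a system of dimension $2r$, so the cost does not depend on $d$ or on the spectrum of $\rho$.

**Lemma 5 (Alignment).** For $\gamma,\beta\in(0,1)$, there is an even $w_0=O((r^2+\ln(1/\beta))/\gamma)$ with the following property. Let $X$ and $X'$ purify the same state. A measurement on $w_0$ $X$-slots and $w_0$ $X'$-slots returns $W\in\mathrm U(r)$ such that $\|X-X'W\|_F^2\le\gamma$ with probability at least $1-\beta$.

*Proof.* Pair each $X$-slot with an $X'$-slot, and measure whether exactly one of the two is in $|\bot\rangle$. This succeeds with probability $1/2$. After relabeling, success leaves $(|X\rangle|0\rangle+|X'\rangle|1\rangle)/\sqrt2$, which is the vector of the $d\times2r$ matrix
$$
Y=\tfrac1{\sqrt2}\,[\,X\ \ X'\,].
$$
Discarding $\mathbb C^d$ leaves the state $(Y^\dagger Y)^T$. At least $w_0/4$ pairs succeed, except with probability $e^{-w_0/8}$. So Fact 2 gives, with probability at least $1-\beta$, a state $\hat\omega$ whose squared fidelity with $Y^\dagger Y$ is at least $1-\gamma/32$.

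Pad $Y$ with zero rows if necessary. By Uhlmann's theorem, some $\hat Y$ satisfies $\hat Y^\dagger\hat Y=\hat\omega$ and $\|Y-\hat Y\|_F\le\sqrt\gamma/4$. For unitary $W$, put
$$
K_W=\sqrt2\begin{pmatrix}I\\-W\end{pmatrix},\qquad\text{so that}\qquad YK_W=X-X'W,\quad\|K_W\|=2.
$$
Return a $W$ minimizing $\|\hat YK_W\|_F^2=\mathrm{Tr}(K_W^\dagger\hat\omega K_W)$. Some unitary $W_0$ has $YK_{W_0}=0$, and therefore
$$
\|YK_W\|_F\le\|\hat YK_W\|_F+\tfrac{\sqrt\gamma}2\le\|\hat YK_{W_0}\|_F+\tfrac{\sqrt\gamma}2\le\sqrt\gamma.\qquad∎
$$

**Lemma 6 (Measuring a slot).** There is a POVM with outcomes $y\in\{\pm1,\pm i\}^{d\times r}$ such that, on every $X$-slot, $\xi=2y-X$ satisfies
$$
\mathbb E\exp(\mathrm{Re}\langle a|\xi\rangle)\le\exp(C\|a\|_F^2)\quad\text{for all }a\in\mathbb C^{d\times r}.
$$

*Proof.* Let $\mathbb E_0$ denote the uniform average over $y$. Since $\mathbb E_0y=0$ and $\mathbb E_0|y\rangle\langle y|=I$, the operators $4^{-dr}(|\bot\rangle+|y\rangle)(\langle\bot|+\langle y|)$ form a POVM. Relative to the uniform distribution, its outcome has density $f(y)=\frac12|1+\langle y|X\rangle|^2$.

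The uniform distribution is invariant under $y\mapsto iy$, so
$$
\mathbb Ey=\tfrac12\mathbb E_0\big[y\langle y|X\rangle\big]=X/2.
$$
Thus $\xi$ is centered. Also $f\le1+|\langle y|X\rangle|^2$, which gives $\mathbb E_0f^2\le5$. For $\|a\|_F=1$, the Cauchy–Schwarz and Hoeffding inequalities give
$$
\Pr[|\mathrm{Re}\langle a|y\rangle|\ge t]\le\sqrt{10}\,e^{-t^2/4}.
$$
So $\mathrm{Re}\langle a|\xi\rangle$ is centered and sub-Gaussian with an absolute constant, which is equivalent to the claim [19, Section 2.5]. ∎

We now combine the three lemmas.

*Proof of Theorem 3.* Put $N=mw$, so that $N_0\le N\le2N_0$. The algorithm reads $s=4N$ copies. It holds $O(1)$ packets for each vertex on the path from the root to the current vertex. Each slot or unconverted copy occupies $O(\log d)$ qubits. The memory is therefore $O(hw\log d)$, as claimed.

By Lemma 4, we may regard each batch as a product of slots for a hidden random purification. Let $X_v$ be the purification at $v$ after Step 2. If $m=1$ there is no alignment, and otherwise $w=w_0$. So all alignments succeed with probability at least $1-\delta/2$, and in that case
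$$
\|X_v-X_{\mathrm{root}}\|_F\le h\sqrt\gamma=\sqrt{\epsilon/2}\quad\text{for every }v.
$$
Let $\bar X=\frac1m\sum_vX_v$. Every $X_v$ is an exact purification, so
$$
\rho-\bar X\bar X^\dagger=\frac1m\sum_v(X_v-\bar X)(X_v-\bar X)^\dagger.
$$
This matrix is positive semidefinite. Its trace is at most $\frac1m\sum_v\|X_v-X_{\mathrm{root}}\|_F^2\le\epsilon/2$. Hence
$$
|\mathrm{Tr}(O\rho)-\mathrm{Tr}(\bar X^\dagger O\bar X)|\le\epsilon/2. \tag{3}
$$

Now condition on all the $X_v$. The outcomes of Step 4 never affect an alignment, so they remain independent and distributed as in Lemma 6. Thus $Z_j=\bar X+\xi_j$, where $\xi_1,\xi_2$ are independent and
$$
\mathbb E\exp(\mathrm{Re}\langle a|\xi_j\rangle)\le\exp(\kappa\|a\|_F^2),\qquad\kappa=C/N.
$$
Let $H=O\otimes I_r$, so that $\|H\|=1$ and $\|H\|_F^2\le rB$. The estimate differs from $\mathrm{Tr}(\bar X^\dagger O\bar X)$ by
$$
\mathrm{Re}\langle\bar X|H|\xi_1+\xi_2\rangle+\mathrm{Re}\langle\xi_1|H|\xi_2\rangle.
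$$
Since $\|\bar X\|_F\le1$, the first term is $O(\sqrt{\ell/N})$ except with probability $\delta/4$.

For the second term, let $g$ be a standard complex Gaussian vector, so that $\mathbb E_ge^{2\mathrm{Re}\langle g|z\rangle}=e^{\langle z|z\rangle}$. For $|t|\le1/(3\kappa)$,
$$
\mathbb Ee^{t\,\mathrm{Re}\langle\xi_1|H|\xi_2\rangle}
\le\mathbb Ee^{\kappa t^2\langle\xi_2|H^2|\xi_2\rangle}
=\mathbb Ee^{2\sqrt\kappa\,t\,\mathrm{Re}\langle g|H|\xi_2\rangle}
\le\mathbb E_ge^{4\kappa^2t^2\langle g|H^2|g\rangle}
\le e^{8\kappa^2t^2rB}.
$$
The last step evaluates the Gaussian integral as $\det(I-4\kappa^2t^2H^2)^{-1}$. By a Chernoff bound, this term is $O((\sqrt{rB\ell}+\ell)/N)$ except with probability $\delta/4$.

For a large enough constant in $N_0$, the two terms total less than $\epsilon/2$. Together with (3), this proves the theorem. ∎

### 3.2 Discussion

Pelecanos, Spilecki, Tang, and Wright [5] introduced the strategy of purifying and then running a pure-state algorithm. If their estimator is averaged over independent batches of $t$ copies, their second-moment formula gives sample complexity
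$$
O\left(\frac{B\min\{r,\sqrt t\}}{t\,\epsilon^2}+\frac1{\epsilon^2}\right).
$$
For batches of our size, this is still nearly linear in $B$. Alignment lets many small batches act as a single large one.

Depth-first traversal is also used to save memory in streaming state purification [20]. In optics, Ostrowski, Pantaleoni, Wiseman, and Berry [21] use a cascade of amplifiers to preserve a phase for exponentially long. Our tree plays a similar role for a $\mathrm U(r)$ reference frame attached to an unknown state.

## 4 Streaming Lower Bound

**Theorem 7.** There is an absolute constant $C_0$ such that, if $B\ge C_0(r^3+r/\epsilon^2)$, $d\ge B^7$ and $q\le r^2$, then
$$
\mathsf{Shadows}_{r,q}(B,\epsilon,1/3)=\Omega\left(\frac{\sqrt{rB}}{\epsilon}\Big(\frac{r^2}{q}\Big)^{1/6}\right).
$$

As in [2], we compare the information that a shadow must contain with the information that a measurement can supply. Holevo's theorem handles the second part in [2], but it does not account for memory. Section 4.1 replaces it with a bound of about $(q/r^2)^{1/3}$ nats per copy. Section 4.2 shows that a successful shadow made from $s\ge r^2$ copies needs about $rB/(\epsilon^2s)$ nats.

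Section 4.2 uses a planted sign and controls posterior moments through Schur–Weyl duality. Both ideas appear in Svetlichnyy's proof of (2) [7], and related moment bounds appear in [10]. We use a different prior, chosen so that these moments can be compared with mutual information.

### 4.1 Information extracted with bounded memory

The first lemma says that when $\lambda$ has few rows and short rows, the probability of an outcome varies little with the state.

**Lemma 8.** Let $\lambda$ be a partition of $L$ with at most $r$ rows, let $N\succeq0$, and put $g(P)=\mathrm{Tr}(N\Pi_\lambda(P/r)^{\otimes L})$. For a Haar random projector $P$ of rank $r$,
$$
\mathbb E[g(P)^2]\le R_\lambda\,(\mathbb Eg(P))^2,\qquad\text{where }\ln R_\lambda=\frac{3L}{r}(\lambda_1+\lambda_1').
$$

*Proof.* We may replace $N$ by $\Pi_\lambda N\Pi_\lambda$. The factor $(r+j-i)/(d+j-i)$ is nondecreasing in $j-i$, so moving a box to a higher row cannot decrease $c_\nu$. Parts 2 and 3 of Fact 3 then give
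$$
\mathbb Eg=r^{-L}c_\lambda\mathrm{Tr}N,\qquad\mathbb Eg^2\le r^{-2L}c_{2\lambda}(\mathrm{Tr}N)^2.
$$
The boxes of $2\lambda$ are $(i,j)$ and $(i,j+\lambda_i)$ for $(i,j)\in\lambda$. Hence
$$
\frac{c_{2\lambda}}{c_\lambda^2}\le\prod_{(i,j)\in\lambda}\Big(1+\frac{\lambda_i}{r+j-i}\Big).
$$
If $\lambda_1'\le r/2$, the logarithm of this product is at most $2L\lambda_1/r$. Otherwise, use $r+j-i\ge j$ to bound the product by $\prod_i\binom{2\lambda_i}{\lambda_i}\le4^L$, and note that $L\ln4\le3L\lambda_1'/r$. ∎

**Lemma 9 (Information bound).** Let $\rho=V\rho_0V^\dagger$, where $V\in\mathrm U(d)$ is Haar random and $\rho_0$ is an independent random state of rank $r$ with $\mathbb E\|\rho_0\|\le(1+\eta)/r$. Suppose $q\le r^2\le s$ and $d\ge s^6$. Then the transcript of any streaming measurement on $s$ copies with $q$ qubits of memory satisfies
$$
I(\rho:\tau)\le Cs\big((q/r^2)^{1/3}+\eta\big).
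$$

*Proof.* Cut the stream into blocks of $L=\lceil(qr)^{2/3}\rceil\le r^2$ copies, padding the last block with ignored copies. There are at most $2s/L$ blocks. Fix one, and let $y$ be its transcript and $\tau'$ the transcript before it. By the chain rule, it suffices to prove
$$
I(\rho:y\mid\tau')\le C(q+L\eta). \tag{4}
$$

*Step 1: a reference distribution.* Given $\tau'$, the block performs a POVM $\{M_y\}$ on the memory and $L$ fresh copies. Let $\mu$ be the state of the memory given $\tau'$ and $\rho$. The distribution
$$
p(y,\lambda)=\mathrm{Tr}\big(M_y(\mu\otimes\Pi_\lambda\rho^{\otimes L})\big)
$$
has the true law of $y$ as a marginal. Only partitions with at most $r$ rows occur.

The operators $N_y=2^{-q}\mathrm{Tr}_{\mathrm{mem}}M_y$ form a POVM on the fresh copies alone. Define distributions on pairs $(y,\lambda)$ by
$$
g_P(y,\lambda)=\mathrm{Tr}\big(N_y\Pi_\lambda(P/r)^{\otimes L}\big),\qquad\bar g=\mathbb E_Pg_P,
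$$
where $P$ is a Haar random projector of rank $r$. Since $\bar g$ depends only on $\tau'$,
$$
I(\rho:y\mid\tau')\le\mathbb E\,D(p\|\bar g).
$$
Moreover, $p\le2^q\mathrm{Tr}(N_y\Pi_\lambda)$, while $\bar g\ge(rd)^{-L}\mathrm{Tr}(N_y\Pi_\lambda)$ by Fact 3. So $p\le\Lambda\bar g$ with $\Lambda=2^q(rd)^L$, and pairs with $\bar g=0$ can be ignored.

*Step 2: removing the dependence on the past.* Holevo's theorem gives $I(V:\tau'\mid\rho_0)\le s\ln d$. Apply Fact 4 conditionally on $(\tau',\rho_0)$. This produces a Haar random $V'$, independent of $(\tau',\rho_0)$, with
$$
\mathbb E\|V-V'\|_F\le C\sqrt{(s\ln d)/d}.
$$
Define $p'$ in the same way as $p$, with the same memory state $\mu$ but with $\rho'=V'\rho_0V'^\dagger$ in the fresh copies. Then $p'\le\Lambda\bar g$ as well, and the total variation distance satisfies $\mathrm{TV}(p,p')\le L\|V-V'\|_F$.

For $x,x'\in[0,\Lambda]$, we have $x\ln x-x'\ln x'\le(1+\ln\Lambda)\max\{x-x',0\}+1$. Take $x=p/\bar g$ and $x'=p'/\bar g$, and average with weights $\bar g$ to get
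$$
D(p\|\bar g)\le D(p'\|\bar g)+(1+\ln\Lambda)\,\mathrm{TV}(p,p')+1.
$$
Since $q,L\le s\le d^{1/6}$, the middle term has expectation $O(s^{5/2}(\ln d)^{3/2}/\sqrt d)=O(1)$.

*Step 3: removing the memory.* Let $P'$ project onto the support of $\rho'$. Since $\mu\preceq I$ and $\rho'\preceq\|\rho_0\|P'$,
$$
p'\le2^q(r\|\rho_0\|)^L\,g_{P'}.
$$
Jensen's inequality therefore gives
$$
\begin{aligned}
D(p'\|\bar g)&\le\mathbb E_{p'}\ln R_\lambda+\ln\sum_{y,\lambda}\frac{p'(y,\lambda)^2}{R_\lambda\,\bar g(y,\lambda)}\\
&\le\mathbb E_{p'}\ln R_\lambda+2q\ln2+2L\ln(r\|\rho_0\|)+\ln\sum_{y,\lambda}\frac{g_{P'}(y,\lambda)^2}{R_\lambda\,\bar g(y,\lambda)}.
\end{aligned}
$$
The projector $P'$ is Haar random and independent of $\tau'$. By Lemma 8, the last sum has expectation at most $1$, so its logarithm has expectation at most $0$. Also $\mathbb E\ln(r\|\rho_0\|)\le\eta$.

Finally, the marginal of $\lambda$ under $p'$ is $\mathrm{Tr}(\Pi_\lambda\rho_0^{\otimes L})$. Lemma 2 and $L\le r^2$ give
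$$
\mathbb E\ln R_\lambda\le\frac{CL}{r}\Big(\sqrt L+\frac{L(1+\eta)}r\Big)\le C\Big(\frac{L^{3/2}}r+L\eta\Big).
$$
Since $L^{3/2}/r=O(q)$, this proves (4). ∎

### 4.2 Information required for classical shadows

Assume the hypotheses of Theorem 7 with $C_0\ge120$, and fix a successful protocol on $s$ copies. Put $b=2\lfloor B/2\rfloor$ and $\theta=2\epsilon\le1/2$. Call a $b\times b$ Hermitian matrix $O$ *balanced* if half its eigenvalues are $1$ and half are $-1$. For balanced $O$, define a density on $X\in\mathbb C^{b\times r}$ by
$$
\pi_O(X)\propto\|X\|_F^{2s}\exp\big(-\|X\|_F^2+\theta\,\mathrm{Tr}(OXX^\dagger)\big).
$$
The normalizing constant is the same for every balanced $O$.

The hard instance is as follows. Draw a Haar random balanced $O$, a matrix $X\sim\pi_O$, and an independent Haar random isometry $J:\mathbb C^b\to\mathbb C^d$. Set
$$
\sigma=XX^\dagger/\|X\|_F^2,\qquad\rho=J\sigma J^\dagger.
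$$
The observable $JOJ^\dagger$ lies in $\mathrm{Obs}(B)$.

**Lemma 10.** For every balanced $O$ and $X\sim\pi_O$,
$$
\Pr[\mathrm{Tr}(O\sigma)\ge\epsilon]\ge\frac{14}{15},\qquad\mathbb E\|\sigma\|\le\frac{1+C\sqrt{r/b}}r.
$$

*Proof.* Split $X$ into blocks $X_\pm$ along the eigenspaces of $O$. Put $k=br/2$ and $z=\mathrm{Tr}(O\sigma)=(\|X_+\|_F^2-\|X_-\|_F^2)/\|X\|_F^2$. Integrating out the radius shows that $z$ has density proportional to
$$
(1-z^2)^{k-1}(1-\theta z)^{-2k-s}.
$$
The factor $(1-\theta z)^{-s}$ is increasing in $z$, so it suffices to prove the first claim for $s=0$.

In that case $\|X_\pm\|_F^2=G_\pm/(1\mp\theta)$, where $G_\pm$ are Gamma variables with mean and variance $k$. By Chebyshev's inequality, both lie in $[k(1-\theta/2),k(1+\theta/2)]$ except with probability
$$
\frac8{k\theta^2}=\frac4{br\epsilon^2}\le\frac1{15}.
$$
On that event, $z\ge(\theta/2)/(1-\theta^2/2)\ge\epsilon$.

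For the second claim, the matrices $\hat X_\pm=X_\pm/\|X_\pm\|_F$ are uniform on their spheres and independent of $z$, for every $s$. We have
$$
\|\sigma\|\le\tfrac{1+z}2\|\hat X_+\|^2+\tfrac{1-z}2\|\hat X_-\|^2.
$$
Also $\mathbb E\|\hat X_\pm\|^2=\mathbb E\|G\|^2/k$ for a standard Gaussian matrix $G$ of size $(b/2)\times r$. The standard bound $\mathbb E\|G\|^2\le b/2+C\sqrt{br}$ [19, Chapter 4] finishes the proof. ∎

We next change coordinates. Let $\Gamma=(I-\theta O)^{-1}$ and $Y=\Gamma^{-1/2}X$, and let $\mathcal G$ be the standard Gaussian law on $\mathbb C^{b\times r}$. Write $\nu$ for the law of $Y$ given $(J,O,\tau)$, and define the *posterior shift*
$$
\Delta=\mathbb E_\nu[YY^\dagger]-rI.
$$
Success forces this shift to be large. The proof adapts the rotation argument of Maurey and Pisier [22].

**Lemma 11.** $\mathbb E\|\Delta\|_F\ge\sqrt b/(10\pi\epsilon)$.

*Proof.* Let $Q_{J,O}$ be the law of $\tau$ given $J$ and $O$. Consider the sign of the estimate for $JOJ^\dagger$. By Lemma 10, it is positive with probability at least $3/5$ under $Q_{J,O}$. It is negative with probability at least $3/5$ under $Q_{J,-O}$. Thus $\mathrm{TV}(Q_{J,O},Q_{J,-O})\ge1/5$.

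Join $O$ to $-O$ by the path of balanced matrices
$$
O_t=U\begin{pmatrix}\cos t\;I&\sin t\;I\\\sin t\;I&-\cos t\;I\end{pmatrix}U^\dagger,\qquad0\le t\le\pi,
$$
where $U\in\mathrm U(b)$ is Haar random. The law of the pair $(O_t,\dot O_t)$ does not depend on $t$. Given $O_t$, the derivative $\dot O_t$ is block off-diagonal in its eigenbasis, and its upper block $W$ is Haar random in $\mathrm U(b/2)$.

The normalization of $\pi_{O_t}$ is constant, so
$$
\frac{\mathrm d}{\mathrm dt}Q_{J,O_t}(\tau)=\theta\,Q_{J,O_t}(\tau)\,\mathrm{Tr}(\dot O_tS),\qquad S=\Gamma^{1/2}(rI+\Delta)\Gamma^{1/2}.
$$
Here $S$ is the posterior mean of $XX^\dagger$, and it depends only on $(J,O_t,\tau)$. Its lower off-diagonal block is $S_{-+}=\Delta_{-+}/\sqrt{1-\theta^2}$, so $\|S_{-+}\|_F\le\|\Delta\|_F$. Therefore
$$
\mathbb E_W\big[\mathrm{Tr}(\dot O_tS)^2\big]=\mathbb E_W\big[(2\,\mathrm{Re}\,\mathrm{Tr}(WS_{-+}))^2\big]=\frac{4\|S_{-+}\|_F^2}b\le\frac{4\|\Delta\|_F^2}b.
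$$
Integrating along the path gives
$$
\frac15\le\frac12\int_0^\pi\mathbb E\sum_\tau\Big|\frac{\mathrm d}{\mathrm dt}Q_{J,O_t}(\tau)\Big|\,\mathrm dt\le\frac{\pi\theta}{\sqrt b}\,\mathbb E\|\Delta\|_F.\qquad∎
$$

The shift cannot be concentrated in a few directions, because it comes from only $s$ copies of a state with small eigenvalues.

**Lemma 12.** We have $\Delta\succeq0$ and $\mathbb E\|\Delta\|\le C(\sqrt s+s/r)$.

*Proof.* Fix $J$ and $O$. Let $\{F_\tau\}$ be the POVM that the whole protocol performs on the $s$ copies, and put
$$
\tilde F_\tau=(\Gamma^{1/2}J^\dagger)^{\otimes s}F_\tau(J\Gamma^{1/2})^{\otimes s},\qquad T=\mathbb E_{\mathcal G}(YY^\dagger)^{\otimes s}.
$$
The factor $\|X\|_F^{2s}$ in the prior cancels the normalization of $\sigma^{\otimes s}$. So the joint density of $(Y,\tau)$ relative to $\mathcal G$ is
$$
\mathrm{Tr}\big(\tilde F_\tau(YY^\dagger)^{\otimes s}\big)\big/\mathrm{Tr}(T\Gamma^{\otimes s}).
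$$
By unitary invariance, $T$ commutes with every $g^{\otimes s}$. Define the state $\omega_\tau=T^{1/2}\tilde F_\tau T^{1/2}/\mathrm{Tr}(T\tilde F_\tau)$. For Hermitian $A$ and small $t$, a Gaussian change of variables gives
$$
\mathbb E_\nu e^{t\,\mathrm{Tr}(AYY^\dagger)}=\det(I-tA)^{-r}\;\mathrm{Tr}\big(\omega_\tau((I-tA)^{-1})^{\otimes s}\big).
$$
Differentiating at $t=0$ yields $\mathrm{Tr}(A\Delta)=\mathrm{Tr}(\omega_\tau A^{[s]})$. Hence $\Delta\succeq0$, and Fact 3 gives $\|\Delta\|\le\sum_\lambda\lambda_1\mathrm{Tr}(\omega_\tau\Pi_\lambda)$.

Since $\sum_\tau\tilde F_\tau=\Gamma^{\otimes s}$, the average of $\omega_\tau$ over $\tau$ is
$$
T\Gamma^{\otimes s}/\mathrm{Tr}(T\Gamma^{\otimes s})=\mathbb E_{\pi_O}\sigma^{\otimes s}.
$$
Lemmas 2 and 10 now give the claim. ∎

A shift that is both large and spread out requires information.

**Lemma 13.** $(\mathbb E\|\Delta\|_F)^2\le2\,(r+\mathbb E\|\Delta\|)\big(I(\rho:\tau)+2s^2/(rb)\big)$.

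*Proof.* Apply the inequality $D(\nu\|\mathcal G)\ge\mathbb E_\nu f-\ln\mathbb E_{\mathcal G}e^f$ to $f(Y)=\mathrm{Tr}(\Delta(rI+\Delta)^{-1}YY^\dagger)$. Using $x-\ln(1+x)\ge x^2/(2(1+x))$ for $x\ge0$, we get
$$
D(\nu\|\mathcal G)\ge\mathrm{Tr}\,\Delta-r\ln\det(I+\Delta/r)\ge\frac{\|\Delta\|_F^2}{2(r+\|\Delta\|)}.
$$
By Cauchy–Schwarz, it remains to bound $\mathbb E\,D(\nu\|\mathcal G)$. Let $\nu_0$ be the law of $Y$ given $O$ alone. Then
$$
\mathbb E\,D(\nu\|\mathcal G)=I(Y:\tau\mid J,O)+\mathbb E\,D(\nu_0\|\mathcal G).
$$
The first term is at most $I(Y,J,O:\tau)=I(\rho:\tau)$.

For the second term, put $\Phi=\mathrm{Tr}(Y^\dagger\Gamma Y)$ and $m_j=\mathbb E_{\mathcal G}\Phi^j$. The law $\nu_0$ has density $\Phi^s/m_s$ relative to $\mathcal G$. Under $\mathcal G$, $\Phi$ is a sum of independent unit-mean exponential variables with weights at most $\|\Gamma\|\le2$. Integration by parts in each of them gives $m_{s+1}\le(m_1+2s)m_s$. Also $m_1=r\,\mathrm{Tr}\,\Gamma\ge rb$. Two applications of Jensen's inequality now give
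$$
D(\nu_0\|\mathcal G)=s\,\mathbb E_{\nu_0}\ln\Phi-\ln m_s\le s\ln\frac{m_{s+1}}{m_sm_1}\le\frac{2s^2}{rb}.\qquad∎
$$

We can now compare the information supplied with the information required.

*Proof of Theorem 7.* Let $s_0=(\sqrt{rB}/\epsilon)(r^2/q)^{1/6}$. The hypotheses imply
$$
\sqrt{C_0}\,r^2\le s_0\le r^{1/3}B\le B^{10/9}.
$$
Consider a successful protocol with $s\le s_0$ copies. If $s<r^2$, pad it with ignored copies so that $s=r^2$. In either case $r^2\le s\le s_0$ and $s^6\le d$.

By Lemma 10, the hard instance satisfies the hypotheses of Lemma 9 with $\eta=C\sqrt{r/b}$. Since $s\ge r^2$, Lemma 12 gives $r+\mathbb E\|\Delta\|=O(s/r)$. Lemmas 9, 11 and 13 then yield
$$
\frac b{\epsilon^2}\le C\,\frac{s^2}r\left[\Big(\frac q{r^2}\Big)^{1/3}+\sqrt{\frac rb}+\frac s{rb}\right].
$$
The last two terms in brackets are $O(r^{-2/3})$, because $b\ge B/2\ge r^3$ and $s\le r^{1/3}B$. So the first term dominates up to a constant, and $s\ge cs_0$ for an absolute $c>0$ that does not depend on $C_0$.

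Taking $C_0>c^{-2}$ gives $s>r^2$. No padding took place, so the bound holds for the original protocol. ∎

*Proof of Theorem 1.* If $r\le B^{1/3}$, part 1 is Theorem 3. Otherwise, store the $O(B^{2/3})$ copies required by [4, Theorem 1.9] and measure them jointly. This uses $O(r_*^2\log d)$ qubits.

Part 2 is trivial for bounded $B$. For $B$ large in terms of $\epsilon$, put
$$
r'=\min\{r,\lfloor(B/(2C_0))^{1/3}\rfloor\}=\Theta(r_*).
$$
Then $B\ge C_0(r'^3+r'/\epsilon^2)$, and the protocol also works for rank $r'$. Either $q>r'^2$, or Theorem 7 gives $A=\Omega((r'^2/q)^{1/6})$. In both cases $q=\Omega(r_*^2/A^6)$. ∎

## 5 Open Problems

First, is the factor $1/\epsilon$ in the memory of Theorem 3 needed? It arises because we align the batches until the bias in (3) is below $\epsilon/2$. An estimator that corrects for misalignment might need less.

Second, what is the exact tradeoff below the threshold? Theorem 7 locates the threshold at $q\approx r^2$, but we have no reason to think that its exponent $1/6$ is sharp.

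Third, can the condition $d\ge B^7$ be dropped? It is used only in Step 2 of Lemma 9, to show that earlier outcomes reveal too little to help in choosing the next measurement.
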